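\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}

\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Db}{\mathbb{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
Lyapunov Operators for Polynomial Systems: An Exponential Separation Between Linear and Nonlinear Reconstruction
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A Lyapunov operator assigns a Lyapunov function to every system in a family. We study how its size grows with the state dimension $n$. The family consists of the polynomial vector fields of fixed degree whose trajectories from the unit cube decay at rate one, with fixed overshoot $M\ge2$ in the maximum norm, and whose components have absolute coefficient sum at most $R$. We construct one Fourier Neural Operator (FNO), with a single Fourier mode and size polynomial in $n$ and $R$, that returns a strict Lyapunov function on the whole cube for every member. In contrast, for large $n$ and $R$, any linear space containing a Lyapunov function for every quadratic member has dimension at least $\exp(c\min\{n,e^{cR}\})$. Hence, when $R$ is a large multiple of $\log n$, DeepONets and all other fixed-basis methods need exponentially many basis functions, however the basis is chosen or learned. Polynomials give the upper bound $\exp(e^{CR}\log^2 n)$. We also obtain a single quadratic system whose Lyapunov functions all need exponentially many terms in any sum-of-products representation. The lower bounds are unconditional. They come from stable systems whose Lyapunov functions are forced to evaluate a prescribed Boolean circuit.
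\end{abstract}

\section{INTRODUCTION}

Most algorithms for finding Lyapunov functions search a linear space that is chosen in advance, such as polynomials of bounded degree, piecewise affine functions on a mesh, or a span of radial basis functions \cite{giesl}. For linear systems this works perfectly: the quadratic forms, a space of dimension $n(n+1)/2$, serve every Hurwitz matrix \cite{khalil}. For nonlinear systems the usual spaces grow very quickly with $n$. It is natural to hope that a better basis, perhaps one learned from data, would remove this growth.

Mukherjee, Fitzsimmons, Del Rey Fern\'andez and Liu \cite{source} recently proposed learning the map from vector fields to Lyapunov functions. They studied its continuity in the uniform norm and appealed to the universality of the Fourier Neural Operator (FNO) \cite{fno,klm}. On planar examples they found an FNO far more accurate than a DeepONet \cite{deeponet}, whose outputs lie in the span of a learned basis. They named higher dimensions as a key challenge. Three questions remain. Can one operator return valid Lyapunov functions for an entire family, given that uniform closeness does not control the Lie derivative? Can its size be polynomial in $n$, given that universality alone allows exponential cost \cite{ls}? And is there an intrinsic gap between the two architectures?

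In this paper, we answer these questions for polynomial systems with given bounds on the coefficients and on exponential decay. One FNO of polynomial size returns a valid certificate for every such system. Every operator with outputs in a fixed linear space needs exponentially many basis functions, already for quadratic systems with overshoot two, decay rate one and coefficient sums $O(\log n)$. The lower bound is the main contribution. It assumes nothing about the basis, and it leaves the operator free to return any Lyapunov function. To prove it, we show that the order in which a stable quadratic system visits two fixed points can encode the output of a Boolean circuit. Every Lyapunov function must respect this order, and a theorem of Forster \cite{forster} converts the resulting signs into a bound on dimension.

The closest earlier results are of two kinds. Lanthaler, Molinaro, Hadorn and Mishra \cite{lmhm} separated linear from nonlinear reconstruction for PDEs with discontinuous solutions. Their bounds concern the accuracy with which a prescribed solution is approximated, and so do not apply when any solution of an inequality is acceptable. In Lyapunov theory, Ahmadi and Parrilo \cite{ap} showed that the degree of polynomial Lyapunov functions cannot be bounded in terms of the dimension and the degree of the field, and Peet and Papachristodoulou \cite{pp} bounded it in terms of decay parameters. Zhao, Zhao and Gan \cite{zzg} proved that the worst-case degree is exponential in the Lipschitz-to-decay ratio, in sufficiently large fixed dimension and for fields of degree at least nine. Their lower bound counts zeros, and covers polynomial and rational functions. Comparing two points that are connected in either direction, reversing an internal flow exactly, and returning at equal radius are all devices that appear in \cite{zzg}. The new requirement here is that exponentially many systems connect exactly the same pairs of points. This is what allows an arbitrary basis.

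Our upper bounds use more familiar tools: emulation of a numerical scheme by an FNO \cite{klm}, the use of the constant Fourier mode alone \cite{lls}, and Taylor integration of polynomial ODEs \cite{bgp}. For a single system, neural networks of polynomial size are studied under structural assumptions in \cite{gruene,kang}, and exact Lyapunov inequalities near the origin in \cite{liu}.

\section{Problem Formulation}

We consider systems $\dot x=f(x)$ on $\Rb^n$, $n\ge2$, with flow $\phi_f(t,x)$. Throughout, $\|\cdot\|$ is the maximum norm on $\Rb^n$ or $\Cb^n$. For a polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients, and let $|f|_1:=\max_i|f_i|_1$. A field is called quadratic if its degree is at most two.

\subsection{Admissible class of dynamics}

Fix integers $d\ge2$ and $M\ge2$. The letters $c,C,C_0$ denote positive constants that depend only on $d$ and $M$. Let
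\[
K:=[-1,1]^n,\qquad K_0:=\tfrac1{2M}K .
\]
For $R\ge1$, let $\Fc(n,R)$ be the set of polynomial vector fields of degree at most $d$ with $f(0)=0$, $|f|_1\le R$, and
\begin{equation}\label{eq:decay}
\|\phi_f(t,x)\|\le Me^{-t}\|x\|,\qquad x\in K,\ t\ge0 .
\end{equation}
After rescaling time, every polynomial field with an exponentially stable origin that attracts $K$ belongs to such a class for some $M$ and $R$.

\subsection{Certificates and the Lyapunov solution operator}

\begin{definition}
A \emph{certificate} for $f$ is a function $V\in C^1(K)$ such that $V(0)=0$,
\[
V>0\quad\text{and}\quad\nabla V\cdot f<0\quad\text{on }K\setminus\{0\},
\]
and $\max_{K_0}V<\min_{\partial K}V$. An arbitrary function $V:K\to\Rb$ is \emph{decreasing} for $f$ if it strictly decreases along every trajectory segment contained in $K_0\setminus\{0\}$.
\end{definition}

A certificate proves that $K_0$ lies in the domain of attraction. Every strict Lyapunov function on $K_0$ is decreasing, and in particular so is every certificate. Our upper bounds produce certificates, while our lower bounds apply to all decreasing functions.

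For an integer $\ell\ge1$, let $\Wc_\ell$ be the set of polynomials
\[
\omega(x)=x^TQx+\sum_{i=1}^n\theta_ix_i^{2\ell},\qquad|\omega|_1\le1 .
\]
The solution operator of \cite{source} is $\Gc(f,\omega):=V_{f,\omega}$, where
\[
V_{f,\omega}(x):=\int_0^\infty\omega(\phi_f(t,x))\,dt
\]
solves $\nabla V\cdot f=-\omega$ with $V(0)=0$.

\subsection{Linear and nonlinear reconstruction}

Following \cite{lmhm}, an operator has \emph{linear reconstruction} with $p$ basis functions if it has the form
\begin{equation}\label{eq:linear}
f\mapsto\sum_{j=1}^pb_j(f)\,\tau_j .
\end{equation}
We allow arbitrary functionals $b_j$ and arbitrary functions $\tau_j:K\to\Rb$. This covers DeepONets, where the $\tau_j$ are the trunk functions, and every method that searches a fixed linear space. Let $p(n,R)$ be the least $p$ for which such an operator returns a certificate for every $f\in\Fc(n,R)$.

A \emph{single-mode FNO} starts from $v_0(x)=(x,f(x),\omega(x))$, applies layers
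\begin{equation}\label{eq:fno}
v_{j+1}(x)=\sigma\Big(W_jv_j(x)+\widetilde W_j\int_Kv_j\,d\nu+b_j\Big),
\end{equation}
and returns an affine function of the last layer. Here $W_j,\widetilde W_j$ are matrices, $b_j$ is a vector, and $\nu$ is normalized Lebesgue measure, so the integral is the constant Fourier mode. The activation $\sigma\in C^\infty(\Rb)$ is any fixed function that is not affine, for example GELU, $\tanh$ or $t^2$. The width is the largest number of channels and the depth is the number of layers.

\subsection{Signs and rank}

We use one result from communication complexity.

\begin{theorem}[Forster \cite{forster}]\label{thm:forster}
Let $\Sigma\in\{\pm1\}^{a\times b}$ have spectral norm $\|\Sigma\|_2$. If a real matrix $G$ satisfies $G_{ij}\Sigma_{ij}>0$ for all $i,j$, then $\operatorname{rank}G\ge\sqrt{ab}/\|\Sigma\|_2$.
\end{theorem}

If the rows of $\Sigma$ are orthogonal, then $\|\Sigma\|_2=\sqrt b$, and the bound reads $\operatorname{rank}G\ge\sqrt a$.

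\section{Separation of Linear and Nonlinear Lyapunov Operators}

This section states the main results and proves the lower bounds. The upper bounds are proved in Section~\ref{sec:upper}.

\subsection{Main results}

\begin{theorem}[Exponential separation]\label{thm:main}
There are $c,C>0$ such that the following hold for all $n,R\ge C$, with
\[
\Delta:=\exp\big(c\min\{n,e^{cR}\}\big).
\]
\begin{enumerate}
\item There is a finite set $\Hc\subset\Fc(n,R)$ of at least $\Delta^2$ quadratic fields such that any $p$-dimensional space of functions on $K$ contains decreasing functions for at most $p^2$ members of $\Hc$.
\item One single-mode FNO, with a fixed input $\omega$, returns a certificate for every $f\in\Fc(n,R)$. Its width is at most $Cn^d(n+R)\log^2(nR)$ and its depth is at most $CR^2\log^3(nR)$.
\item Every $f\in\Fc(n,R)$ has a polynomial certificate of degree at most $e^{CR}\log n$.
\end{enumerate}
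Moreover,
\begin{equation}\label{eq:rank}
\Delta\le p(n,R)\le\exp\big(e^{CR}\log^2n\big).
\end{equation}
\end{theorem}

\begin{remark}
Take $d=2$ and $R=c^{-1}\log n$. The FNO has width $O(n^3\log^2n)$ and depth $O(\log^5n)$, whereas \eqref{eq:linear} needs $p\ge e^{cn}$. A DeepONet of polynomial size fails on all but an exponentially small fraction of $\Hc$. By \eqref{eq:rank}, $\log\log p(n,R)$ has exact order $R$ when $n$ is large and $\log\log n\le R\le\log n$. On this scale, no basis improves on polynomials by more than a constant factor in $R$.
\end{remark}

For many common formats, adapting the basis to the system does not help either.

\begin{theorem}[A single hard system]\label{thm:single}
With $n,R,\Delta$ as above, there are a quadratic $f\in\Fc(n,R)$ and a splitting $x=(x',x'')$ of the coordinates such that every decreasing function $V$ for $f$ has the following properties.
\begin{enumerate}
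\item If $V=\sum_{j=1}^pA_j(x')B_j(x'')$ with arbitrary functions $A_j,B_j$, then $p\ge\Delta/2$.
\item If $V=\sum_{j=1}^p\sigma_j(w_j\cdot x)$ with arbitrary functions $\sigma_j$ and integer vectors $w_j$ of $\ell^1$ norm at most $W$, then $pW\ge\Delta/C$.
\end{enumerate}
\end{theorem}

The first part covers sparse polynomials of any degree, trigonometric sums with any frequencies, isotropic Gaussians with any centers and widths, and all sums of products of univariate functions.

The proof of the lower bounds has four steps. We associate a globally stable system of degree seven with a Boolean circuit, compute a family of its trajectories exactly, reduce its degree to two, and apply Theorem~\ref{thm:forster}.

\subsection{Lyapunov functions that evaluate circuits}

A \emph{wiring} of depth $k\ge1$ is a directed graph with layers $0,\dots,k$. Layer $0$ consists of $m$ inputs, and the other vertices are gates. A gate in layer $1$ has exactly one predecessor, which is an input. A gate in layer $j\ge2$ has one or two predecessors in layer $j-1$. One gate $o$ in layer $k$ is the output. The size $S$ is the number of vertices.

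A \emph{labeling} assigns to each gate a $\{\pm1\}$-valued function of its predecessors. Given $\xi\in\{\pm1\}^m$, each vertex $v$ then has a value $\chi_v(\xi)\in\{\pm1\}$. We write $\chi:=\chi_o$.

\begin{proposition}[Circuit embedding]\label{prop:embed}
There is $C_0$ with the following property. Given a wiring, $n\ge C_0S$ and $R\ge C_0k$, there are points $a^+(\xi),a^-(\xi)\in K_0$, for $\xi\in\{\pm1\}^m$, such that:
\begin{enumerate}
\item for each $j\le n$, the $j$th coordinates of $a^+(\xi)$ and $a^-(\xi)$ are functions of one and the same entry of $\xi$;
\item for each labeling there is a quadratic $f\in\Fc(n,R)$ which, for every $\xi$, has a trajectory segment in $K_0\setminus\{0\}$ from $a^{\chi(\xi)}(\xi)$ to $a^{-\chi(\xi)}(\xi)$.
\end{enumerate}
In particular, every decreasing function $V$ for this $f$ satisfies
\begin{equation}\label{eq:sign}
\chi(\xi)\big[V(a^+(\xi))-V(a^-(\xi))\big]>0\quad\text{for all }\xi.
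\end{equation}
\end{proposition}

It is well known that polynomial ODEs can compute \cite{bgp}. The essential point here is that $a^\pm(\xi)$ do not depend on the labeling. The system must therefore erase every intermediate result and restore its input exactly, while remaining exponentially stable.

\subsection{A globally stable system of degree seven}

Add a vertex with constant value $1$ to each of the layers $0,\dots,k-1$. The one in layer $0$ is an extra input, and each of the others is a gate that copies the previous one. This at most doubles the size.

A $\{\pm1\}$-valued function of two signs $s,t$ can be written as $b_0+b_1s+b_2t+b_3st$ with $\sum b_i^2=1$, so that $\sum|b_i|\le2$. Homogenize this expression using the constant vertex. Each gate $v$ then has a quadratic form $B_v$, in its predecessors and the constant vertex of the preceding layer, such that
\begin{equation}\label{eq:gate}
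\chi_v=B_v\big((\chi_{v'})_{v'}\big),\qquad|B_v|_1\le2 .
\end{equation}

The state $x$ consists of a scalar $z_v$ for each input, a pair $(y_v,z_v)$ for each gate, and a clock pair $(\gamma_1,\gamma_2)$. For $\lambda>0$, put $E:=\gamma_1^2+\gamma_2^2+y_o^2+z_o^2$ and define the following forms of degree six:
\begin{gather*}
\Omega:=\lambda E^3,\qquad u:=\tfrac{\lambda}{10}E^2\gamma_2z_o,\\
\beta_v:=64k\lambda\,\gamma_1\gamma_2\,y_v^2B_v(z).
\end{gather*}
Let $\dot x=g(x)$ be the system
\begin{equation}\label{eq:g}
\begin{aligned}
\dot z_v&=(u-1)z_v\qquad\text{for inputs }v,\\
(\dot y_v,\dot z_v)&=(u-1)(y_v,z_v)+\beta_v\,(-z_v,y_v),\\
(\dot\gamma_1,\dot\gamma_2)&=(u-1)(\gamma_1,\gamma_2)+\Omega\,(-\gamma_2,\gamma_1),
\end{aligned}
\end{equation}
where the second line applies to gates. The factor $\gamma_1\gamma_2$ runs the circuit forward during a quarter turn of the clock and backward during the next quarter turn. The output acts on the common growth rate $u$. Prescribing a norm-preserving motion together with a radial rate is also the approach of \cite{korda}.

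\begin{lemma}[Global exponential stability]\label{lem:stable}
For every labeling and every $\lambda>0$,
\[
\|\phi_g(t,x)\|\le1.7\,e^{-t}\|x\|\quad\text{for all }x\text{ and }t\ge0 .
\]
\end{lemma}

\begin{proof}
Write $g(x)=(u(x)-1)x+\lambda A(x)$. The field $A$ is homogeneous of degree seven and does not depend on $\lambda$. Let $\hat x(\tau)$ solve $d\hat x/d\tau=A(\hat x)$. This flow fixes the inputs and preserves the Euclidean norm of each pair. Hence it is complete, and $\|\hat x(\tau)\|\le\sqrt2\|\hat x(0)\|$. By homogeneity, the solution of \eqref{eq:g} starting at $r_0\hat x(0)$, $r_0>0$, is $x(t)=r(t)\hat x(\tau(t))$, where
\begin{equation}\label{eq:polar}
\dot\tau=\lambda r^6,\qquad\dot r=(u(x)-1)r,
\end{equation}
$\tau(0)=0$ and $r(0)=r_0$.

If the clock pair is zero, then $u$ and $A$ vanish and $x(t)=e^{-t}x(0)$. Otherwise $E(\hat x)$ is a constant $E_0>0$, and
\[
(\hat\gamma_1,\hat\gamma_2)=\varrho(\cos\psi,\sin\psi),\qquad\psi=\psi_0+E_0^3\tau,
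\]
for a real constant $\varrho\ne0$. The equations for the gate pairs are $64k\hat\gamma_1\hat\gamma_2$ times the complete autonomous system
\begin{equation}\label{eq:inner}
\frac{d}{d\theta}(y_v,z_v)=y_v^2B_v(z)\,(-z_v,y_v),
\end{equation}
in which the inputs are constants. The gate pairs of $\hat x(\tau)$ are therefore given by the flow of \eqref{eq:inner} at time
\begin{equation}\label{eq:theta}
\theta=32k\varrho^2E_0^{-3}\big(\sin^2\psi-\sin^2\psi_0\big).
\end{equation}
In particular, $\hat z_o$ is a $\pi$-periodic function of $\psi$. From \eqref{eq:polar},
\begin{equation}\label{eq:H}
r=r_0e^{H(\psi)-t},\qquad H(\psi):=\int_{\psi_0}^{\psi}\frac{\hat\gamma_2\hat z_o}{10E_0}\,d\psi' .
\end{equation}
The integrand changes sign under $\psi'\mapsto\psi'+\pi$, so its integral over any full turn is zero. It is bounded in absolute value by $1/20$. Thus $|H|\le\pi/20$. The solution therefore exists for all $t\ge0$, and the claim follows from $\sqrt2e^{\pi/20}<1.7$.
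\end{proof}

\subsection{Exact connecting trajectories}

From now on, $r_0:=1/(20M)$. Let $b^\pm(\xi)$ be the state in which the inputs equal $\xi$, the extra input equals $1$, every gate pair equals $(1,0)$, and the clock equals $(\pm1,0)$.

\begin{lemma}[Exact return]\label{lem:return}
There is $\lambda\in(0,10r_0^{-6}]$, depending only on $k$ and $M$, such that for every labeling and every $\xi$ the trajectory of $g$ from $r_0b^{\chi(\xi)}(\xi)$ reaches $r_0b^{-\chi(\xi)}(\xi)$ in positive time. Along this segment, $0<\|x\|\le r_0e^{1/10}$.
\end{lemma}

\begin{proof}
Take $\hat x(0)=b^{\chi(\xi)}(\xi)$ in the preceding proof. Then $E_0=2$, and we may take $\varrho=\chi(\xi)$ and $\psi_0=0$. By \eqref{eq:theta}, $\theta=4k\sin^2\psi$.

Differentiation shows that the solution of \eqref{eq:inner} with initial pairs $(1,0)$ is
\[
(y_v,z_v)=\frac{(1,I_v)}{\sqrt{1+I_v^2}},\qquad I_v(\theta):=\int_0^\theta B_v(z)\,d\theta' .
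\]
Define $s_0:=1$ and, for $j\ge1$,
\[
s_j:=\frac{\bar I_j}{\sqrt{1+\bar I_j^2}},\qquad\bar I_j(\theta):=\int_0^\theta s_{j-1}^2\,d\theta' .
\]
We claim that $z_v=\chi_v(\xi)s_j(\theta)$ for every vertex $v$ of layer $j$. This holds for $j=0$. If it holds in layer $j-1$, then \eqref{eq:gate} and homogeneity give $B_v(z)=\chi_vs_{j-1}^2$. Hence $I_v=\chi_v\bar I_j$, which proves the claim.

For $\theta\ge0$ we have $0\le s_j\le1$. Also $s_j^2\ge1/2$ for $\theta\ge2j$. Indeed, if this holds for $j-1$, then $\bar I_j\ge1$ for $\theta\ge2j$.

Both $\hat\gamma_2$ and $\hat z_o$ carry the factor $\chi(\xi)$, which cancels in \eqref{eq:H}. Thus
\[
H(\psi)=\frac1{20}\int_0^\psi\sin\psi'\;s_k(4k\sin^2\psi')\,d\psi'
\]
depends neither on $\xi$ nor on the labeling. On $[0,\pi]$ we have $0\le H\le1/10$. On $[\pi/4,3\pi/4]$ the argument of $s_k$ is at least $2k$, so $H(\pi)\ge1/20$.

By \eqref{eq:polar} and \eqref{eq:H}, $\dot\psi=8\lambda r_0^6e^{6H(\psi)-6t}$. Separating variables,
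\[
\int_0^{\psi(t)}e^{-6H}\,d\psi'=\tfrac43\lambda r_0^6\big(1-e^{-6t}\big).
\]
Set $t_*:=H(\pi)$ and choose
\[
\lambda:=\frac{3\int_0^\pi e^{-6H}d\psi'}{4r_0^6(1-e^{-6t_*})}
\le\frac{3\pi r_0^{-6}}{4(1-e^{-0.3})}<10r_0^{-6}.
\]
Then $\psi(t_*)=\pi$, and \eqref{eq:H} gives $r(t_*)=r_0$. At this time $\theta=0$, so all gate pairs have returned to their initial values, while the clock has changed sign. Finally, $0<\|x(t)\|\le r(t)\le r_0e^{1/10}$ on $[0,t_*]$.
\end{proof}

\subsection{Reduction to a quadratic system}

Fix $\lambda$ as in Lemma~\ref{lem:return}. We introduce monomials as new variables and damp the defects in their defining relations. This idea is used in \cite{cai} to preserve local stability. We need an estimate on a whole cube, with constants independent of the dimension.

For a gate $v$, let $X_v$ consist of the clock variables and the variables of $v$, of its predecessors, and of the constant vertex of the preceding layer. Then $|X_v|\le10$. Let $\Mc$ consist of all variables, together with all monomials of degree $2,\dots,6$ in the variables of a single $X_v$. The set $\Mc$ does not depend on the labeling, and $|\Mc|\le CS$. Put $\iota(x):=(\mu(x))_{\mu\in\Mc}$.

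The forms $u,\Omega,\beta_v$ are linear combinations of elements of $\Mc$, and their coefficient sums are at most $128k\lambda$. For $\mu\in\Mc$, the derivative $\nabla\mu\cdot g$ equals $(\deg\mu)(u-1)\mu$ plus at most six terms $\pm\Omega\tilde\mu$ or $\pm\beta_v\tilde\mu$. Here $\tilde\mu\in\Mc$ is obtained by replacing one factor of $\mu$ with the other member of its pair. Hence
\[
\nabla\mu(x)\cdot g(x)=Q_\mu(\iota(x)),
\]
where $Q_\mu$ has degree at most two, $Q_\mu(0)=0$, and $|Q_\mu|_1\le\Lambda$ for some $\Lambda$ with $1\le\Lambda\le Ck$.

For each $\mu$ of degree at least two, fix a factorization $\mu=x_i\mu'$, noting that $\mu'\in\Mc$. Define a quadratic field $F$ on $\Rb^{\Mc}$ by $F_\mu:=Q_\mu$ if $\deg\mu=1$, and otherwise by
\[
F_\mu(w):=Q_\mu(w)-26\Lambda\,(w_\mu-w_{x_i}w_{\mu'}).
\]
The added term vanishes on the image of $\iota$. Thus $\iota$ maps trajectories of $g$ to trajectories of $F$.

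\begin{lemma}[Stability of the quadratic system]\label{lem:lift}
If $\|w\|\le1/8$, then $\|\phi_F(t,w)\|\le2e^{-t}\|w\|$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $w(t)$ be a solution with $a:=\|w(0)\|\le1/8$. We work on the maximal interval $[0,t_1)$ on which $\|w\|<1/2$. Let $x(t)$ be the degree-one part of $w(t)$, and let $\delta:=w-\iota(x)$. The degree-one components of $\delta$ vanish, and $\|\delta(0)\|\le a+a^2\le9a/8$.

On a cube of radius $1/2$, a monomial of degree $j\ge1$ has Lipschitz constant at most $j2^{1-j}\le1$. On such cubes, therefore, $\iota$ is $1$-Lipschitz, and $g$ and all $Q_\mu$ are $\Lambda$-Lipschitz. It follows that
\[
\dot x=g(x)+\eta(t),\qquad\|\eta\|\le\Lambda\|\delta\|.
\]
For $\mu=x_i\mu'$ we obtain
\begin{align*}
\dot\delta_\mu+26\Lambda\delta_\mu={}&26\Lambda x_i\delta_{\mu'}+Q_\mu(w)-Q_\mu(\iota(x))\\
&-\nabla\mu(x)\cdot\eta .
\end{align*}
The right side has absolute value at most $15\Lambda\|\delta\|$. Gr\"onwall's inequality, applied to $e^{26\Lambda t}\|\delta(t)\|$, gives
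\begin{equation}\label{eq:defect}
\|\delta(t)\|\le\tfrac98\,a\,e^{-11\Lambda t}.
\end{equation}

Next we use nonlinear variation of constants. Let $\zeta$ solve
\[
\dot\zeta=\Big[\frac{\partial\phi_g}{\partial x}(t,\zeta)\Big]^{-1}\eta(t),\qquad\zeta(0)=x(0).
\]
By uniqueness of solutions, $x(t)=\phi_g(t,\zeta(t))$. As long as $\|\zeta\|\le1/4$, Lemma~\ref{lem:stable} keeps the forward $g$-orbit of $\zeta$ in the cube of radius $1/2$, so the inverse matrix has norm at most $e^{\Lambda t}$. By \eqref{eq:defect},
\[
\|\zeta(t)\|\le a+\tfrac98a\int_0^\infty\Lambda e^{-10\Lambda s}ds\le1.12\,a<\tfrac14 .
\]
Thus $\zeta$ exists and obeys this bound on all of $[0,t_1)$. Lemma~\ref{lem:stable} now gives $\|x(t)\|\le2ae^{-t}$. For $\deg\mu\ge2$,
\[
|w_\mu|\le\|x\|^2+\|\delta\|\le\big(4a+\tfrac98\big)ae^{-t}\le2ae^{-t}.
\]
Hence $\|w(t)\|\le2ae^{-t}\le1/4$, which also shows that $t_1=\infty$.
\end{proof}

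\subsection{Proof of Proposition~\ref{prop:embed}}

\begin{proof}
Set $f(w):=8F(w/8)$ and $a^\pm(\xi):=8\iota(r_0b^\pm(\xi))$. Then $|f|_1\le53\Lambda\le Ck$, and Lemma~\ref{lem:lift} gives \eqref{eq:decay} with overshoot two. The segments of Lemma~\ref{lem:return} are mapped by $8\iota$ to trajectory segments of $f$ on which
\[
0<\|w\|\le8r_0e^{1/10}<1/(2M).
\]
Each $X_v$ contains at most one of the $m$ original inputs, which gives the first assertion. To reach dimension $n$, append equations $\dot w_j=-w_j$ and set the new coordinates of $a^\pm(\xi)$ to zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(1) and Theorem~\ref{thm:single}}

\begin{proof}
Let $D$ be the largest power of two such that
\[
6C_0D\le n,\qquad C_0(2+\log_2D)\le R .
\]
It exists for large $n$ and $R$, and
\[
2D>\min\{n/(6C_0),\,2^{R/C_0-2}\}.
\]
We may therefore choose $c$ so that $2^{D/2}\ge\Delta$.

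For Theorem~\ref{thm:main}(1), take $D$ inputs, one gate above each of them, and a complete binary tree above these gates. This wiring has size at most $3D$ and depth $1+\log_2D$. For $\alpha\subset\{1,\dots,D\}$, let the $i$th gate of layer $1$ return $\xi_i$ if $i\in\alpha$ and $1$ otherwise. Let all other gates multiply. The output is
\[
\chi^\alpha(\xi)=\prod_{i\in\alpha}\xi_i .
\]
Let $\Hc$ consist of the corresponding fields $f_\alpha$ from Proposition~\ref{prop:embed}. They are distinct, since a field connecting two points of $K_0$ in both directions would have a periodic orbit, contrary to \eqref{eq:decay}. Thus $|\Hc|=2^D\ge\Delta^2$.

Suppose a $p$-dimensional space contains a decreasing function $V_\alpha$ for $f_\alpha$, for each $\alpha$ in a set $I$. Consider the matrix
\[
G_{\alpha,\xi}:=V_\alpha(a^+(\xi))-V_\alpha(a^-(\xi)),\qquad\alpha\in I .
\]
The points $a^\pm(\xi)$ do not depend on $\alpha$. The rows of $G$ are therefore images of the $V_\alpha$ under one linear map, and $\operatorname{rank}G\le p$. By \eqref{eq:sign}, the sign of $G_{\alpha,\xi}$ is $\chi^\alpha(\xi)$. Distinct functions $\chi^\alpha$ are orthogonal on $\{\pm1\}^D$, so Theorem~\ref{thm:forster} gives $|I|\le p^2$.

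For Theorem~\ref{thm:single}, take inputs $\xi=(\xi',\xi'')$ with $\xi',\xi''\in\{\pm1\}^D$. Layer $1$ copies the inputs, layer $2$ computes $\max\{\xi_i',\xi_i''\}$ for each $i$, and a binary tree multiplies the results. The size is at most $6D$ and the depth is $2+\log_2D$. The matrix $(\chi(\xi',\xi''))_{\xi',\xi''}$ is the $D$th Kronecker power of $\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$, so its rows are orthogonal. Let $f$ be given by Proposition~\ref{prop:embed}, and let $V$ be decreasing for $f$. By \eqref{eq:sign} and Theorem~\ref{thm:forster}, the matrices $G^\pm_{\xi',\xi''}:=V(a^\pm(\xi',\xi''))$ satisfy
\[
\operatorname{rank}G^++\operatorname{rank}G^-\ge\operatorname{rank}(G^+-G^-)\ge\Delta .
\]

Let $x'$ collect the coordinates that Proposition~\ref{prop:embed}(1) assigns to an entry of $\xi'$, and let $x''$ collect the others. In case (1), each term of $V$ contributes a matrix of rank at most one to $G^\pm$, so $2p\ge\Delta$.

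In case (2), we argue as for threshold circuits in \cite{fklmss}. Since $V$ is not constant, $W\ge1$. All coordinates of $a^\pm(\xi)$ are integer multiples of $r_0^6$. Hence the part of $w_j\cdot a^\pm(\xi)$ that involves $x'$ takes at most $3Wr_0^{-6}$ values. Each term of $V$ contributes a matrix with at most that many distinct rows. Thus $6pWr_0^{-6}\ge\Delta$.
\end{proof}

\begin{remark}
The reduction to degree two has large constants. If it is omitted, the same argument applies to the fields \eqref{eq:g}. For each power of two $D$, it gives $2^D$ \emph{globally} exponentially stable fields of degree seven in dimension $5D+2\log_2D+1$ that together require $2^{D/2}$ basis functions.
\end{remark}

\section{Construction of Certificates}\label{sec:upper}

Theorem~\ref{thm:main}(2) will follow from a quantitative approximation of the operator $\Gc$. The error bounds vanish quadratically at the origin, so no neighborhood of the equilibrium has to be excluded.

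\begin{theorem}[Approximation of $\Gc$]\label{thm:approx}
Let $R\ge1$, $\ell\ge1$, $0<\varepsilon\le1$, and $J:=\ell+R\log(2/\varepsilon)$. There is a single-mode FNO $\Nc$, of width at most $C\ell n^d(n+J)$ and depth at most $C\ell J^2$, such that $\hat V:=\Nc(f,\omega)$ is smooth and
\begin{align*}
|\hat V(x)-V_{f,\omega}(x)|&\le\varepsilon\|x\|^2,\\
|\nabla\hat V(x)\cdot f(x)+\omega(x)|&\le\varepsilon\|x\|^2
\end{align*}
for all $f\in\Fc(n,R)$, $\omega\in\Wc_\ell$ and $x\in K$. The same holds with $\nu$ in \eqref{eq:fno} replaced by the uniform measure on a suitable set of at most $C\ell n^d$ points.
\end{theorem}

With this discrete measure, evaluating $\hat V$ at any point takes polynomially many samples of $f$, arithmetic operations and evaluations of $\sigma$. No tensor grid is needed. The output must be evaluated through \eqref{eq:fno}, because linear interpolation of values on a fixed mesh has the form \eqref{eq:linear}.

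\subsection{Estimates in a complex neighborhood}

Let $f\in\Fc(n,R)$ and $\omega\in\Wc_\ell$. Put $\Db_r:=\{z\in\Cb^n:\|z\|\le r\}$ and
\[
\rho:=M+2,\qquad L:=dR(4\rho)^d,\qquad\Gamma:=(4\rho)^{2\ell}.
\]
On $\Db_{4\rho}$, the field $f$ is bounded by $L$ and is $L$-Lipschitz, and $|\omega|\le\Gamma$. Write $V_t(z):=\int_0^t\omega(\phi_f(s,z))\,ds$. For $z\in\Db_{2\rho}$ and complex $|t|\le1/L$, the functions $\phi_f$ and $V_t$ are holomorphic, and
\begin{equation}\label{eq:local}
\|\phi_f(t,z)-z\|\le1,\qquad|V_t(z)|\le\Gamma .
\end{equation}

Given $T>0$, set
\[
N:=\lceil2LT\rceil,\qquad h:=T/N,\qquad\delta:=e^{-LT},
\]
and let $K_\delta$ be the closed $\delta$-neighborhood of $K$ in $\Cb^n$. By \eqref{eq:decay} and Gr\"onwall's inequality, $\phi_f(t,z)\in\Db_{M+1}$ for $z\in K_\delta$ and $0\le t\le T$. Thus $V_T$ is holomorphic near $K_\delta$, and there
\begin{gather}
V_T(z)=\sum_{j<N}V_h(\phi_f(jh,z)),\label{eq:sum}\\
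\nabla V_T\cdot f=\omega(\phi_f(T,\cdot))-\omega.\label{eq:lie}
\end{gather}

\begin{lemma}[Relative error]\label{lem:cauchy}
Let $Y$ be holomorphic near $K_\delta$, with $|Y|\le\eta$ on $K_\delta$ and $Y(z)=O(\|z\|^m)$ at the origin, where $m\ge1$ is an integer. Then, for $x\in K$, both $|Y(x)|$ and $|\nabla Y(x)\cdot f(x)|$ are at most $2^mR\,\eta\,\delta^{-m-1}\|x\|^m$.
\end{lemma}

\begin{proof}
We have $|Y(z)|\le\eta(\|z\|/\delta)^m$ on $K_\delta$. For $\|z\|\le\delta$ this is the Schwarz lemma on complex lines through the origin, and otherwise it is trivial. For $x\in K\setminus\{0\}$, the polydisc of radius $\delta\|x\|$ about $x$ lies in $K_\delta$, and $|Y|\le\eta(2\|x\|/\delta)^m$ on it. Apply Cauchy's estimate in the direction $f(x)$, and use $\|f(x)\|\le R\|x\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}

\begin{proof}
\emph{Finite horizon.} Let $T:=\frac12\log(2M^2/\varepsilon)$. For $t\ge T$ and $x\in K$ we have $\|\phi_f(t,x)\|\le1$, and hence $|\omega(\phi_f(t,x))|\le M^2e^{-2t}\|x\|^2$. Together with \eqref{eq:lie}, this shows that $V_T$ satisfies both claimed estimates with $\varepsilon/2$ in place of $\varepsilon$.

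\emph{Taylor integration.} Let $q$ be the least integer with
\[
2^q\ge32N^2\Gamma R\,\delta^{-4}/\varepsilon .
\]
Then $N,q\le CJ$. Let $\Phi(z)$ and $\Psi(z)$ be the Taylor polynomials of order $q$ in $t$ of $\phi_f(t,z)$ and $V_t(z)$, evaluated at $t=h$. Since $h\le1/(2L)$, \eqref{eq:local} and Cauchy's estimates give
\[
\|\Phi-\phi_f(h,\cdot)\|\le2^{-q},\qquad|\Psi-V_h|\le\Gamma2^{-q}
\]
on $\Db_{2\rho}$. Define $P:=\sum_{j<N}\Psi\circ\Phi^j$, where $\Phi^j$ is the $j$th iterate. For $z\in K_\delta$ and $j\le N$, induction gives
\[
\|\Phi^j(z)-\phi_f(jh,z)\|\le je^{Ljh}2^{-q}\le1,
\]
so all iterates lie in $\Db_\rho$. There $V_h$ is $\Gamma$-Lipschitz, by Cauchy's estimate. By \eqref{eq:sum},
\[
|P-V_T|\le2N^2\Gamma2^{-q}/\delta\quad\text{on }K_\delta .
\]
Both functions are $O(\|z\|^2)$ at the origin. Lemma~\ref{lem:cauchy} with $m=2$ shows that replacing $V_T$ by $P$ adds at most $\varepsilon\|x\|^2/4$ to each error.

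\emph{Computing $P$ from the inputs.} A \emph{round} forms, in parallel, products of two affine functions of the current values and their $\nu$-averages. Values needed later are carried along by multiplying them by $1$.

Let $\Lc$ consist of the monomials of degree $1,\dots,d$ and the powers $x_i^j$, $1\le j\le2\ell$. Then $|\Lc|\le C\ell n^d$. These functions are linearly independent in $L^2(\nu)$. They also remain independent on a suitable set of $|\Lc|$ points of $K$, which defines the discrete measure. In $C\ell$ rounds we compute $f_i(x)\mu(x)$ and $\omega(x)\mu(x)$ for all $i$ and all $\mu\in\Lc$. Averaging and applying the inverse Gram matrix yields the coefficients $f_{i,\mu}$ and $\omega_\mu$, as constant functions of $x$.

Let $[\mu]_j$ be the $j$th Taylor coefficient of $t\mapsto\mu(\phi_f(t,z))$. Then $[x_i]_0=z_i$, and
\begin{align*}
[x_i\mu']_j&=\sum_{l=0}^j[x_i]_l\,[\mu']_{j-l},\\
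[x_i]_{j+1}&=\frac1{j+1}\sum_{\mu}f_{i,\mu}[\mu]_j .
\end{align*}
Moreover,
\[
\Phi_i=\sum_{j\le q}h^j[x_i]_j,\qquad
\Psi=\sum_{j<q}\frac{h^{j+1}}{j+1}\sum_\mu\omega_\mu[\mu]_j .
\]
Each value of $j$ takes at most $C\ell$ rounds. Hence $P(x)$ is computed in at most $C\ell qN\le C\ell J^2$ rounds. Including the stored values, each round has at most $C|\Lc|(n+q)$ products.

\emph{Realizing the products.} Choose $b$ with $\sigma''(b)\ne0$. For $\kappa>0$, put $\sigma_\kappa(t):=\sigma(b+\kappa t)+\sigma(b-\kappa t)$ and
\[
\pi_\kappa(s,t):=\frac{\sigma_\kappa(s+t)-\sigma_\kappa(s-t)}{4\kappa^2\sigma''(b)} .
\]
This expression uses four neurons, and it converges to $st$ in $C^2$ on bounded sets as $\kappa\to0$. Replacing every product by $\pi_\kappa$ turns each round into a layer \eqref{eq:fno}. The resulting FNO has the stated width and depth. Its output $\hat V$ converges to $P$ in $C^2(K)$ as $\kappa\to0$. The convergence is uniform in $(f,\omega)$ because their coefficients are bounded.

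Since $\sigma_\kappa$ is even, $\pi_\kappa$ vanishes on both coordinate axes. Hence $\pi_\kappa(s,t)=O(|st|)$ on bounded sets. By induction through the recursions, every computed $[\mu]_j$ is $O(\|x\|^{\deg\mu})$ as $x\to0$. The sum defining $\Psi$ is taken over monomials of degree at least two, so $\hat V(x)=O(\|x\|^2)$. Thus $\hat V-P$ and its gradient vanish at the origin. By Taylor's theorem, a sufficiently small $\kappa$, independent of $(f,\omega)$, makes both $|\hat V-P|$ and $|\nabla(\hat V-P)\cdot f|$ at most $\varepsilon\|x\|^2/4$ on $K$. Adding the three errors completes the proof.
\end{proof}

For $\sigma(t)=t^2$ the products are exact with $\kappa=1$. For other activations, we make no claim about the magnitude of the weights.

\subsection{Proof of Theorem~\ref{thm:main}(2) and (3)}

\begin{proof}
Let $\ell$ be the least integer with $2^\ell\ge16nL$. Then $\ell\le C\log(nR)$ and $4^\ell\ge16n\ell L$. We will use that $\|\phi_f(t,x)\|\ge e^{-Lt}\|x\|$ for $x\in K$, and that $\|\phi_f(t,x)\|\le e^{-t}/2$ for $x\in K_0$.

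For part (2), apply Theorem~\ref{thm:approx} with
\[
\omega:=\frac1{2n}\sum_i\big(x_i^{2\ell}+4^{-\ell}x_i^2\big),\qquad\varepsilon:=\frac{4^{-\ell}}{8nL}.
\]
Then $J\le CR\log(nR)$, which gives the stated size. We have $\omega\ge2\varepsilon\|x\|^2$. Integrating the two trajectory bounds gives $V_{f,\omega}\le4^{-\ell}/2$ on $K_0$ and
\[
V_{f,\omega}(x)\ge4^{1-\ell}\|x\|^{2\ell}+2\varepsilon\|x\|^2\quad\text{on }K .
\]
Therefore $\hat V(0)=0$, $\hat V\ge\varepsilon\|x\|^2$, and $\nabla\hat V\cdot f\le-\varepsilon\|x\|^2$ on $K$. Also $\hat V\le4^{-\ell}$ on $K_0$ and $\hat V\ge4^{1-\ell}$ on $\partial K$. So $\hat V$ is a certificate.

For part (3), take instead $\omega:=\frac1n\sum_ix_i^{2\ell}$ and $T:=\log(2M)$, so that $N\le CR$. The trajectory bounds and \eqref{eq:lie} give $V_T\le4^{-\ell}/2$ on $K_0$ and, on $K$,
\begin{align*}
V_T&\ge4^{1-\ell}\|x\|^{2\ell},\\
\nabla V_T\cdot f&\le(4^{-\ell}-1/n)\|x\|^{2\ell}.
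\end{align*}
It is therefore enough to find a real polynomial $P$ for which $|P-V_T|$ and $|\nabla(P-V_T)\cdot f|$ are at most $4^{-\ell}\|x\|^{2\ell}$ on $K$.

Let $m_0$ be the least integer with
\[
2^{m_0-1}\ge\Gamma R\,16^\ell\delta^{-2\ell-1},
\]
and let $m_j:=4^jm_0$. Then $2\le m_0\le C\ell R$. Set $P_0:=0$. Given $P_j$, put $U_j:=V_h+P_j\circ\phi_f(h,\cdot)$, and let $P_{j+1}$ be the Taylor polynomial of $U_j$ at the origin of total degree $2m_j$. All $P_j$ are real and are $O(\|z\|^{2\ell})$ at the origin.

We claim that $|P_j|\le2^{m_j-1}$ on $\Db_{4\rho}$. If this holds for $j$, then \eqref{eq:local} gives $|U_j|\le2^{m_j}$ on $\Db_{2\rho}$. By Cauchy's estimate on complex lines, the homogeneous part of $U_j$ of degree $i$ is bounded by $2^{m_j}(\|z\|/2\rho)^i$. Summing over $i\le2m_j$ and over $i>2m_j$, respectively,
\begin{align*}
|P_{j+1}|&\le2^{3m_j+1}\le2^{m_{j+1}-1}&&\text{on }\Db_{4\rho},\\
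|P_{j+1}-U_j|&\le2^{-m_j}&&\text{on }\Db_\rho .
\end{align*}
The first line proves the claim. For $z\in K_\delta$, apply the second line at $\phi_f((N-1-j)h,z)\in\Db_\rho$ and sum over $j<N$. The sum telescopes, and \eqref{eq:sum} yields $|P_N-V_T|\le2^{1-m_0}$ on $K_\delta$. By Lemma~\ref{lem:cauchy} with $m=2\ell$, the polynomial $P:=P_N$ has the required accuracy. Its degree is at most $4^Nm_0\le e^{CR}\log n$.

Finally, the polynomials of degree at most $s$ form a space of dimension at most $(n+1)^s$. After enlarging $C$, parts (1) and (3) give \eqref{eq:rank}.
\end{proof}

\section{Conclusion}

For polynomial systems of fixed degree and overshoot, with unit decay rate and coefficient sums bounded by a large multiple of $\log n$, the way a Lyapunov operator forms its output decides whether it suffers from the curse of dimensionality. A deep FNO with one Fourier mode and polynomial size returns certificates for the whole class, while every linear space that does so has exponential dimension. The obstruction lies in the order that trajectories impose on the state space, so it cannot be removed by changing the dissipation function or the training loss.

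The results concern representation. They do not show that gradient descent finds the FNO, or that a candidate certificate can be checked efficiently for a system not known to lie in the class. The lower bounds are asymptotic in $n$, and do not by themselves account for the planar experiments in \cite{source}. The growth of $p(n,R)$ in fixed dimension, and more generally for $R$ much larger than $\log n$, remains open.

\end{document}
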